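# One integral over the control level identifies publication selection

Claude

*Autonomous unpublished manuscript*

**One-sentence summary:** Dividing the density of published trials by the external anchor and integrating out the control-arm mean returns the selection function up to scale, which proves the identification theorem of reference-anchored meta-analysis without a completeness argument.

---

**Abstract.** Dan, Nakano and Hoshino state that a known distribution of control-arm means identifies the outcome model and the relative selection profile from published trials. We prove this for their regression model by one change of variables. The proof gives both objects in closed form, for any error density and any positive selection function. They also state the theorem for arbitrary boundedly complete outcome families. In that generality it is false, and we give a smooth counterexample with probit selection. We determine exactly which classes of selection functions make the general statement true, and prove it for those classes.

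## Introduction

A published literature confounds two unknowns: the results that trials produce and the chance that each result appears in print. Dan, Nakano and Hoshino (*1*) separate them with the control-arm mean, whose distribution is supplied externally and which affects publication only through the reported effect. Their Theorem 1 says that the outcome model and the relative selection profile are then identified, while the absolute publication rate requires a registry.

Their proof forms density ratios at two control levels, differentiates a logarithm, asserts a uniqueness property, and recovers selection by a second argument. Earlier proofs in the missing-data literature either rest on completeness of the outcome family (*2*, *3*) or solve for the parameters of an assumed outcome law (*4*–*7*).

This note shows that the model of (*1*) needs none of these steps. It is enough that the error density integrates to one.

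The scope needs care, because (*1*) states the theorem twice. Section M2 states it for the paper's regression model with its Gaussian anchor. We prove that statement in full, under weaker hypotheses. Section S1 states it for an unspecified boundedly complete family. **With the standard meaning of bounded completeness, that second statement is false.** We prove a sharp corrected version in its place.

## Results

### Integrating out the control level returns the selection function

Fix the design covariates. Let $Y=\beta C+\varepsilon$ be the reported effect, where $\beta\neq0$ and the error, which absorbs the intercept, is independent of the control mean $C$ and has density $f$. Let $m>0$ be the known density of $C$, let $\pi(y)>0$ be the probability of publishing an effect $y$, and let $\Omega$ be the overall publication rate. Published trials have density

$$q(y,c)=\pi(y)\,f(y-\beta c)\,m(c)/\Omega .$$

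> **Box 1 | The proof in two steps.** Divide by the anchor and integrate over $c$:
> $$s(y):=\int_{\mathbb R}\frac{q(y,c)}{m(c)}\,dc=\frac{\pi(y)}{\Omega}\int_{\mathbb R}f(y-\beta c)\,dc=\frac{\pi(y)}{|\beta|\,\Omega}.$$
> So the observable function $s$ is the selection function up to scale. Then $q(y,c)/s(y)$, normalized in $y$, is the outcome density $f(y-\beta c)$.

Weighting by $1/m$ spreads the control level evenly over the line. Before publication the effect is then spread evenly too, so any unevenness among the weighted published effects is due to selection.

### Bounded completeness does not identify every outcome family

For a general outcome family, two explanations of the same published data have outcome densities whose ratio is a function of $y$ alone. Bounded completeness forces this ratio to equal one if the ratio or its reciprocal is bounded. That is automatic for step-function selection with positive weights, and for probit or logistic selection with nonnegative slope (S1).

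The restriction cannot be relaxed. Take any two selection functions whose ratio is essentially unbounded in both directions. They can be paired with two different boundedly complete outcome families so that the published data and the publication rate coincide (S2). For the probit pair $\Phi(y)$ and $\Phi(-y)$, the two explanations give different effects in every target population.

## Discussion

The closest earlier work is that of D'Haultfœuille (*2*), who proved identification under the same exclusion restriction, with a known instrument distribution and completeness over integrable functions bounded below. Miao, Tchetgen Tchetgen and Geng (*3*) characterize identification by comparing ratios of candidate models. Lemma 2 below, which handles general families, is their argument with the unknown publication rate absorbed into the selection function. We claim no new mechanism there. What we add for general families is the exact limit of bounded completeness.

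The simplification is Box 1. The completeness argument is short only while completeness is assumed. Applying it to the model of (*1*) requires a separate theorem, which for Gaussian errors is uniqueness of Laplace transforms. Box 1 removes that input. It even applies where bounded completeness fails: if the error is uniform on $[0,1]$, every bounded function of period one and mean zero has conditional expectation zero.

For parametric outcomes there is also a classical route, since selection on $Y$ leaves the law of $C$ given $Y$ unchanged (*4*–*7*). That route solves for the outcome parameters and then inverts for selection. Box 1 solves no equations and assumes no form for the error law (Table 1).

**Table 1. What each proof needs in the regression model.**

| Proof | Steps | Further input |
|---|---|---|
| Dan *et al.* (*1*) | Density ratio, log-derivative, inversion | A uniqueness step that fails in general (S2) |
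| Completeness (*2*, *3*) | Uniqueness for an integral equation | A completeness theorem for the error law |
| Reverse regression (*4*–*7*) | Solve for parameters, then invert | A parametric outcome law |
| Box 1 | Integrate, then normalize | $\int f=1$ |

Weighting by the inverse density of a regressor with large support is Lewbel's special-regressor device (*8*), which Khan and Lewbel applied to truncated regression (*9*). We borrow it to read off an unknown selection function.

Box 1 has two limitations. It uses linearity in $C$ and an anchor with full support. Both hold in (*1*), but (*2*, *3*) also cover nonlinear regressions. It is also a population identity, and estimators built on inverse-density weights can converge slowly (*10*).

## Materials and Methods

### M1. Model and target estimand

A completed trial has effect $Y$, control mean $C$, publication indicator $R$, and covariates $U$, which include the standard error and arm size. The outcome density is $p_\theta(y\mid c,u)$, and the law of $U$ is unrestricted. The *published law* is the law of $(Y,C,U)$ given $R=1$. A quantity is *identified* if parameter values with the same published law give it the same value. The target effect $\Delta^*$ is the average of $\mathbb E_\theta[Y\mid C,U]$ over a declared distribution of $(C,U)$, so it is determined by $\theta$.

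Write $m(c\mid u)$ for the density of $C$ given $U=u$. The *regression model* is the case

$$p_\theta(y\mid c,u)=f_u\big(y-\beta(u)c\big),\qquad \beta(u)\neq0,\qquad m(c\mid u)>0\ \text{ for all }c\in\mathbb R, \tag{M1}$$

where the slope $\beta(u)$ and the Lebesgue density $f_u$ are unknown. The model of (*1*) has Gaussian $f_u$ and $m$. Its errors-in-variables version, whose slope depends on arm size, also has this form.

### M2. Identification: exclusion, anchor and completeness

The assumptions are those of (*1*).

**Assumption 1 (exclusion).** $\Pr(R=1\mid Y,C,U)=\pi_\gamma(Y,U)\in(0,1]$.

**Assumption 2 (anchor).** The density $m(c\mid u)$ is known.

**Assumption 3 (bounded completeness).** For every $\theta$, and conditionally on each $U=u$, a bounded $g$ with $\mathbb E_\theta[g(Y)\mid C]=0$ almost surely satisfies $g(Y)=0$ almost surely.

The condition $\beta(u)\ne0$ in (M1) follows from Assumption 3. If $\beta(u)=0$, then $g(y)=\operatorname{sign}(y-y^*)$, with $y^*$ a median of $f_u$, violates it.

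**Theorem 1 (informal).** In the regression model, published trials determine the outcome law and determine selection up to scale, and a registry supplies the scale. For other outcome families this holds under a condition on ratios of selection functions, or under a stronger form of completeness.

## Supplementary Text

### S1. Proofs of Theorem 1 and Corollary 1

**Setup.** Since $\pi>0$, the published and completed-trial laws have the same null sets. Let $\Omega(u)=\Pr(R=1\mid U=u)$ be the absolute publication level, and put $w=\pi/\Omega$. We argue at almost every fixed $u$ and drop it from the notation. Let $q$ be the published density of $(Y,C)$. Wherever $m>0$, Bayes' rule and Assumption 1 give

$$\rho(y,c):=\frac{q(y,c)}{m(c)}=w(y)\,p(y\mid c). \tag{S1}$$

By Assumption 2, the published law determines $\rho$ almost everywhere. By Fubini's theorem, the choice of version affects the integrals below only on null sets.

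**Identification conditions.** As in (*1*), parameters must label the model without redundancy. Equality of functions is understood up to null sets.

- **(R1)** The outcome density determines $\theta$.
- **(R2)** The selection function, known up to a factor depending only on $u$, determines the relative selection parameter $\gamma_{\rm rel}$.

Call selection functions $\pi,\pi'$ *comparable* if, for almost every $u$, at least one of $\pi/\pi'$ and $\pi'/\pi$ is essentially bounded in $y$. Let **Assumption 3⁺** be Assumption 3 with "bounded" replaced by "integrable and bounded below", the condition of (*2*). Ordinary completeness implies it.

**Lemma 1 (integration over $c$).** Under Assumptions 1 and 2 and (M1), $w$ and $p$ are identified.

*Proof.* Substituting $e=y-\beta c$ in (S1) gives

$$s(y):=\int\rho(y,c)\,dc=\frac{w(y)}{|\beta|}\int f(e)\,de=\frac{w(y)}{|\beta|}\in(0,\infty).$$

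Hence $\rho/s=|\beta|\,p$, whose integral over $y$ is $|\beta|$. This determines $|\beta|$, and with it $w=|\beta|s$ and $p=\rho/w$. □

The next lemma is needed only outside the regression model. Its densities may be taken with respect to any σ-finite measures.

**Lemma 2 (integration over $y$; after *2*, *3*).** Under Assumptions 1 and 2, $w$ and $p$ are identified if Assumption 3⁺ holds. They are also identified if Assumption 3 holds and every two selection functions in the model are comparable.

*Proof.* Let $(w,p)$ and $(w',p')$ give the same published law, and put $h=w/w'$. By (S1), $p'=hp$. Integrating over $y$ gives

$$\mathbb E_p[h(Y)-1\mid C]=0\quad\text{almost surely}.$$

Since $h>0$, the function $h-1$ is integrable and bounded below. In the comparable case it is bounded, after exchanging the two candidates if necessary. Either hypothesis therefore gives $h(Y)=1$ almost surely under $p$. Thus $p'=hp=p$, and $w'=w$ almost surely. □

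**Theorem 1 (formal).** Suppose that Assumptions 1 and 2, (R1) and (R2) hold, together with one of the following:

- **(a)** the regression model (M1);
- **(b)** Assumption 3, with every two selection functions comparable;
- **(c)** Assumption 3⁺.

Then $\theta$, $\Delta^*$ and $\gamma_{\rm rel}$ are identified. If the model leaves the scale of $\pi$ free, the level $\Omega$ is not identified. Registry rates identify $\pi$ itself in either of two situations: $\Omega(u)$ is supplied, or $\Pr(R=1\mid U\in A)$ is supplied for each stratum $A$ and $\pi=a_A\,r$ on $A$, with $a_A$ constant and $r(y,u)$ determined by $\gamma_{\rm rel}$.

*Proof.* Lemma 1 or Lemma 2 identifies $p$ and $w$. Then (R1) gives $\theta$, hence $\Delta^*$, and (R2) gives $\gamma_{\rm rel}$.

Replacing $\pi$ by $t\pi$, with $0<t<1$, preserves the published law and multiplies $\Omega$ by $t$.

If $\Omega$ is supplied, then $\pi=\Omega w$. If stratum rates are supplied, the identity $\mathbb E[R/\pi\mid U\in A]=1$ gives

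$$a_A=\Pr(R=1\mid U\in A)\;\mathbb E[\,1/r(Y,U)\mid R=1,\ U\in A\,].\qquad\square$$

**Corollary 1 (linear-Gaussian).** Under Assumptions 1 and 2, let $Y\mid C,U\sim N(\alpha+\beta_CC+\beta_U^\top U,\sigma^2)$ with $\beta_C\ne0$. Suppose the anchor is a nondegenerate Gaussian and the design $(1,C,U)$ has full rank. Then $(\alpha,\beta_C,\beta_U,\sigma)$ is identified for any selection function. In the probit model $\pi=\Phi(\gamma_0+\gamma_1y+\gamma_2^\top u)$ with $\gamma_1\neq0$, all of $\gamma$ is identified as well.

*Proof.* Lemma 1 gives the conditional mean and variance, and full rank gives the coefficients. In the probit model $\operatorname{ess\,sup}_y\pi=1$, so $\pi=s/\operatorname{ess\,sup}_y s$. Apply $\Phi^{-1}$ and use full rank again. □

A strict probit form thus fixes the scale of $\pi$. This is why the non-identification clause of Theorem 1 needs the scale to be free.

**Selection classes covered by (b).** A selection function bounded away from zero is comparable with every other. This covers step functions with finitely many positive weights.

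Next let $\pi=F(a+by)$ and $\pi'=F(a'+b'y)$, where $F:\mathbb R\to(0,1]$ is nondecreasing and $b,b'\ge0$. The coefficients may depend on $u$. After an exchange if necessary, there is a $y_1$ with $a+by\le a'+b'y$ for all $y\le y_1$. Then $\pi/\pi'\le1$ for $y\le y_1$, and $\pi/\pi'\le1/\pi'(y_1)$ for $y\ge y_1$. So one-sided probit selection on $Y/\mathrm{SE}$ satisfies (b), as does one-sided logistic selection.

### S2. Comparability cannot be dropped under bounded completeness

Nothing in S1 depends on this section. Take no covariates, and let the anchor be the standard normal density $\varphi$.

**Proposition S2.** Let $\pi_0,\pi_1:\mathbb R\to(0,1]$ be measurable and not comparable. There are distinct, strictly positive outcome densities $p_0(y\mid c)$ and $p_1(y\mid c)$, both boundedly complete, with $\pi_0p_0=\pi_1p_1$.

*Proof. Construction.* Put $D=\pi_0-\pi_1$. Then $|D|<1$, and $D$ takes each sign on a set of positive measure, since otherwise the pair would be comparable. Multiply $\varphi$ by a suitable positive constant on $\{D>0\}$ and normalize, to obtain a positive density $\nu$ with $\int D\nu\,dy=0$. Write $\langle G\rangle=\int G\nu\,dy$ and $V=\langle D^2\rangle>0$. Define

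$$k_c(y)=\frac1V+\Phi(c-y)-t(c)D(y),\qquad t(c)=\frac{\langle\Phi(c-\cdot)\,D\rangle}{V}.$$

Since $|t(c)|\le1/V$, the function $k_c$ is positive and bounded. Also $\langle Dk_c\rangle=0$, so $\langle\pi_0k_c\rangle$ and $\langle\pi_1k_c\rangle$ have a common value $Z(c)>0$. Therefore

$$p_0(y\mid c)=\frac{\pi_1(y)k_c(y)\nu(y)}{Z(c)},\qquad p_1(y\mid c)=\frac{\pi_0(y)k_c(y)\nu(y)}{Z(c)}$$

are distinct positive densities with $\pi_0p_0=\pi_1p_1$.

*Bounded completeness.* We claim that a bounded $G$ with $\langle Gk_c\rangle=0$ for almost every $c$ is a multiple of $D$. Subtracting a multiple of $D$ preserves the hypothesis, so assume $\langle GD\rangle=0$. Then

$$\frac{\langle G\rangle}{V}+\int\Phi(c-y)\,G(y)\nu(y)\,dy=0$$

for almost every $c$, and by continuity for every $c$. Differentiating under the integral gives $\varphi*(G\nu)=0$. The Fourier transform of $\varphi$ has no zeros, so the integrable function $G\nu$ has zero Fourier transform. Hence $G=0$ almost everywhere, which proves the claim.

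Now let $g$ be bounded with $\int g(y)p_0(y\mid c)\,dy=0$ for almost every $c$. The claim gives $g\pi_1=\lambda D$, that is, $g=\lambda(\pi_0/\pi_1-1)$. Since $\pi_0/\pi_1$ is essentially unbounded, $\lambda=0$. For $p_1$ the claim gives $g=\lambda(1-\pi_1/\pi_0)$, and again $\lambda=0$. □

The model with outcome densities $\{p_0,p_1\}$ and selection functions $\{\pi_0,\pi_1\}$ satisfies Assumptions 1–3, (R1) and (R2). Yet $(p_0,\pi_0)$ and $(p_1,\pi_1)$ have the same published law and the same publication rate, so even a registry cannot distinguish them.

With Lemma 2, this gives an exact criterion for a continuous real outcome without covariates. *A class of selection functions identifies the outcome density in every boundedly complete outcome model if and only if its members are pairwise comparable.*

**A probit counterexample.** Take $\pi_0(y)=\Phi(y)$ and $\pi_1(y)=\Phi(-y)$. Then $D=2\Phi-1$ is odd, so we may take $\nu=\varphi$, and $p_0,p_1$ are smooth. Here $V=1/3$ and $\langle|D|\rangle=1/2$. It follows that $3/2\le k_c\le11/2$ and $Z(c)=\langle k_c\rangle/2\ge3/4$, so both conditional means are bounded in $c$. Since $yD(y)>0$ for $y\neq0$,

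$$\mathbb E_{p_1}[Y\mid C=c]-\mathbb E_{p_0}[Y\mid C=c]=\frac1{Z(c)}\int yD(y)\,k_c(y)\,\varphi(y)\,dy>0$$

for every $c$. The two explanations therefore disagree about $\Delta^*$ for every target.

The example also locates the gap in Lemma S1 of (*1*). That proof infers equality of two normalized outcome densities from the fact that the difference of their log-derivatives in $y$ does not depend on $c$. Here $\log p_1-\log p_0=\log\{\Phi(y)/\Phi(-y)\}$ does not depend on $c$, and the densities differ. The linear-Gaussian model fitted in (*1*) is unaffected, by Theorem 1(a).

## References and Notes

1. K. Dan, R. Nakano, T. Hoshino, External anchors reveal target-population effects hidden by published clinical-trial evidence. arXiv:2607.04327 (2026).
2. X. D'Haultfœuille, A new instrumental method for dealing with endogenous selection. *J. Econom.* **154**, 1–15 (2010).
3. W. Miao, E. Tchetgen Tchetgen, Z. Geng, Identification and doubly robust estimation of data missing not at random with a shadow variable. arXiv:1509.02556 (2015); later versions carry a different title.
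4. K. Pearson, Mathematical contributions to the theory of evolution. XI. On the influence of natural selection on the variability and correlation of organs. *Philos. Trans. R. Soc. A* **200**, 1–66 (1903).
5. R. J. A. Little, A class of pattern-mixture models for normal incomplete data. *Biometrika* **81**, 471–483 (1994).
6. G. Tang, R. J. A. Little, T. E. Raghunathan, Analysis of multivariate missing data with nonignorable nonresponse. *Biometrika* **90**, 747–764 (2003).
7. J. Zhao, J. Shao, Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *J. Am. Stat. Assoc.* **110**, 1577–1590 (2015).
8. A. Lewbel, Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econom.* **97**, 145–177 (2000).
9. S. Khan, A. Lewbel, Weighted and two-stage least squares estimation of semiparametric truncated regression models. *Econom. Theory* **23**, 309–347 (2007).
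10. S. Khan, E. Tamer, Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**, 2021–2042 (2010).
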